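# Twin Samples Make Sparsest Depth Reconstruction Tractable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot measures some entries of a depth profile, each up to an error $\varepsilon$, and seeks the consistent profile with the fewest corners. Ma, Carlone, Ayaz and Karaman regard this $\ell_0$ problem as NP-hard. They relax it, and analyze the relaxation for samples that come in adjacent pairs, called twins. This paper asks: *do twin samples make the unrelaxed problem tractable?* They do. The first contribution is a structural theorem: the depths reachable at the end of a linear piece that covers two samples form polynomially many intervals, whatever precedes that piece. The second is an exact algorithm, strongly polynomial for twin samples at every noise level. For arbitrary samples it is polynomial in the profile length and the ratio of depth range to noise. The third is a matching hardness result. A periodic sampling pattern admits a polynomial algorithm if it contains a twin or samples every second entry, and every other periodic pattern is NP-hard. For depth images, twin rows and columns do not remove the hardness.

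## I. Introduction

Small robots carry range sensors that return few depth values. Ma et al. [1] fill in the rest by exploiting the scarcity of corners in indoor scenes. They start from the problem of minimizing the number of nonzero second-order differences of a profile that agrees with the samples. They call this problem NP-hard because its objective is nonconvex, without giving a reduction, and pass to an $\ell_1$ relaxation. Twin samples enter afterwards, as a device for analyzing the relaxation.

Nonconvexity does not decide the matter, since the problem lives on a line and invites dynamic programming. The obstacle is that adjacent linear pieces must meet at an integer position and at a common, unknown depth. The set of depths reachable with a given number of pieces can therefore split into many intervals, and each new piece can multiply their number.

**Contribution.** The question studied here is: *for which sampling patterns can the profile with the fewest corners be computed in polynomial time?*

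The first contribution, in Section V-A, shows that a piece covering two samples stops the splitting. Its reachable end depths form $O(mn^2)$ intervals, where $n$ is the length of the profile and $m$ is the number of samples. The bound is independent of the measurements and of the noise level.

The second contribution, in Section VI, is the resulting algorithm. For twin samples it finds an exact optimum in $O(mn^5\log n)$ arithmetic operations. This covers fully sampled profiles, where the task is optimal piecewise linear compression of a time series under a maximum-error bound, with breakpoints at the time stamps. We know of no earlier polynomial algorithm even for that case.

The third contribution, in Sections V-B and V-C, identifies what makes the problem hard. It yields a complete classification of periodic patterns. For example, sampling two adjacent entries in every hundred gives a polynomial problem, while sampling every third entry gives an NP-hard one.

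Sections II–IV give background and definitions, and Section VII lists open questions. The longer proofs are in the appendices.

## II. Related Work

**Sparse Recovery.** Sparse approximation [2] and projection onto the cosparse vectors of a given operator [3] are NP-hard. These reductions choose the matrix, so they do not apply to the fixed second-difference operator. Debarre et al. [4] find the sparsest among the minimizers of the continuous $\ell_1$ problem, with unrestricted knots.

**Polygonal Approximation.** Minimizing the number of pieces under a maximum-error bound is polynomial when the vertices are unrestricted, and also when they must be data points [5], [6]; see [7] for further variants. Our vertices have integer abscissae and free ordinates. A vertex between two integers produces up to two nonzero second differences, so the unrestricted algorithms guarantee only a factor of two here.

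**Change-in-Slope Detection.** Fearnhead et al. [8] and Troeng and Fält [9] solve the least-squares analogue exactly, by dynamic programming on the position and value of the last breakpoint. They prove no polynomial worst-case bound. Our recursion uses the same idea, and the new part is the bound on the size of its state.

**Minimum-Link Paths.** Kostitsyna et al. [10] prove NP-hardness for paths that must bend on the boundary of a polygon with holes. Their paths encode Partition by pivoting through slits. Our reduction has a similar mechanism, with the choices supplied by the integer corner positions. For simple polygons, Aronov et al. [11] bound the complexity of the reachable sets by a polynomial. That result is close in spirit to Theorem 5, but it concerns bends on the boundary.

**Strongly Polynomial Algorithms.** To remove the dependence on the size of the numbers, we use a variant of Goemans' lemma on geometric sequences of integer combinations, as reported by Radzik [12].

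## III. Preliminaries and Notation

As in [1], a *2D profile* is a vector $z\in\mathbb R^n$, and a *3D profile* is a matrix. Write $(Dz)_p=z_{p-1}-2z_p+z_{p+1}$ for $1<p<n$. A *corner* is an index $p$ with $(Dz)_p\neq0$, and $\|Dz\|_0$ counts the corners. For $\mathcal X\subseteq\mathbb R$, let $\operatorname{comp}(\mathcal X)$ be its number of connected components.

The sample set is $\mathcal M=\{x_1<\dots<x_m\}$, with $m\ge2$. Linear extension creates no corners, so we assume $x_1=1$ and $x_m=n$.

**Definition 1 (Gaps, twins, branching number).** The *gaps* have lengths $h_a=x_{a+1}-x_a$. A gap of length 1 is a *twin*. We say $\mathcal M$ *consists of twins* if every sample is adjacent to another sample. The *branching number* is
$$\beta=\max_{1\le a\le b\le m}\ \prod_{c=a}^{b-1}(h_c-1),$$
where an empty product equals 1.

Thus a twin contributes a factor 0, and a gap of length 2 contributes a factor 1.

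The input is an array of length $n$ with missing entries marked. An algorithm is *strongly polynomial* if it uses $n^{O(1)}$ arithmetic operations and comparisons, on numbers whose bit length is polynomial in that of the input.

## IV. Problem Formulation

### A. 2D Depth Reconstruction

Given measurements $(y_p)_{p\in\mathcal M}$ and a noise level $\varepsilon\ge0$, the problem is
$$\min_z\ \|Dz\|_0\quad\text{subject to}\quad |z_p-y_p|\le\varepsilon\quad(p\in\mathcal M).\tag{L0$^\varepsilon$}$$
For $\varepsilon=0$ this is problem (L0) of [1], and for $\varepsilon>0$ it uses the noise model of that paper. Put $R=\max y-\min y$. Let $\mathcal B_p=[y_p-\varepsilon,y_p+\varepsilon]$ for $p\in\mathcal M$, and $\mathcal B_p=\mathbb R$ otherwise.

### B. 3D Depth Reconstruction

For a matrix, the objective is the total number of nonzero second differences along all rows and columns. The analogue of twins in [1] is a *grid sample set*: a union of pairs of adjacent rows and pairs of adjacent columns, including the first two and last two of each.

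## V. Analysis: Reachable Depths and Conditions for Hardness

Table I summarizes the results.

| 2D/3D | Sampling strategy | Complexity | Result |
|---|---|---|---|
| 2D | twins, including full sampling | strongly polynomial | Theorem 12(i) |
| 2D | arbitrary | $\beta\,n^{O(1)}$ | Theorem 12(ii) |
| 2D | arbitrary, $\varepsilon>0$ | $(1+R/\varepsilon)\,n^{O(1)}$ | Theorem 12(iii) |
| 2D | periodic, with a twin or all gaps 2 | strongly polynomial | Corollary 13 |
| 2D | any other periodic pattern | NP-hard | Corollary 13 |
| 2D | full sampling, two noise levels | NP-hard | Corollary 10 |
| 3D | grid samples | NP-hard | Proposition 11 |

*Table I. Complexity of exact $\ell_0$ reconstruction.*

### A. Reachable Depths in 2D

**Definition 2 (Reachable sets).** A *$j$-prefix with $k$ pieces* is a vector $z\in\mathcal B_1\times\dots\times\mathcal B_j$, together with integers $1=i_0<\dots<i_k=j$ such that $z$ is affine on each piece $[i_{s-1},i_s]$. Let $\mathcal S_j^k$ be the set of end values $z_j$ of the $j$-prefixes with at most $k$ pieces. Let $k_j$ be the least $k$ with $\mathcal S_j^k\ne\emptyset$.

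The optimal value of (L0$^\varepsilon$) is $k_n-1$. The feasible pairs of end values of a piece $[i,j]$ form the convex set
$$\mathcal P_{ij}=\Big\{(u,v):\ \frac{(j-p)u+(p-i)v}{j-i}\in\mathcal B_p\ \text{ for }i\le p\le j\Big\}.$$
Write $\mathcal P_{ij}[\mathcal X]=\{v:(u,v)\in\mathcal P_{ij}\text{ for some }u\in\mathcal X\}$.

**Proposition 3 (Recursion).** *We have $\mathcal S_1^k=\mathcal B_1$ for $k\ge0$. For $j\ge2$,*
$$\mathcal S_j^k=\bigcup_{i<j}\mathcal P_{ij}[\mathcal S_i^{k-1}].\tag{1}$$
*Moreover $k_j\ge k_{j-1}$, and $\mathcal S_j^k=\mathcal B_j$ whenever $k>k_{j-1}$.*

*Proof.* Equation (1) splits off the last piece. Deleting the last entry of a prefix does not add a piece. Appending any value of $\mathcal B_j$ to a $(j-1)$-prefix adds one piece. ∎

Reachable sets can be disconnected even for twins. Let $\varepsilon=1$, let the entries $1,2,3,5,6$ have measurements $1,-1,1,6,10$, and leave 4 and 7 unsampled. A single break at 2, 3 or 4 puts $z_7$ in $[34/3,13]$, $[12,14]$ or $[15,33/2]$, respectively, and no other choice is feasible. Hence $\mathcal S_7^2=[34/3,14]\cup[15,33/2]$.

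**Definition 4 (Types of pieces).** A piece $[i,j]$ is *braced* if it contains at least two samples. It is a *lever* if it contains exactly one sample and that sample lies strictly between $i$ and $j$. Otherwise it is *free*.

For a free piece, $\mathcal P_{ij}=\mathcal B_i\times\mathcal B_j$, so every image has at most one component. The next theorem, proved in Appendix B, is the central estimate.

**Theorem 5 (Braced pieces).** *If $[i,j]$ is braced, then for all real measurements, all $\varepsilon\ge0$ and all $k$,*
$$\operatorname{comp}\big(\mathcal P_{ij}[\mathcal S_i^k]\big)=O(mn^2).$$

The bound does not involve $\operatorname{comp}(\mathcal S_i^k)$. The geometric reason is that opposite sides of $\mathcal P_{ij}$ are either parallel and well separated, or diverge at a definite rate. Disjoint sections of the polygon are therefore few, or have geometrically growing lengths. The lengths that matter are rational combinations of the data with controlled coefficients, and such numbers occupy few scales.

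Levers can preserve any number of components, but noise limits what they can resolve. The proof is in Appendix C.

**Proposition 6 (Levers, noisy samples).** *If $[i,j]$ is a lever and $\varepsilon>0$, then $\operatorname{comp}(\mathcal P_{ij}[\mathcal S_i^k])=O(n^2(1+R/\varepsilon))$.*

Appendix D combines the two estimates.

**Corollary 7 (Size of the reachable sets).** *Let $N=\max_{j,k}\operatorname{comp}(\mathcal S_j^k)$. Then:*

*(i) $N=O(mn^3)$ if $\mathcal M$ consists of twins;*

*(ii) $N=O(\beta m^2n^3)$ for every $\mathcal M$;*

*(iii) $N=O((m+R/\varepsilon)n^3)$ for every $\mathcal M$, if $\varepsilon>0$.*

### B. Hardness of 2D Reconstruction

Linear interpolation of the samples has at most $m-2$ corners. Its changes of slope are
$$d_a=\frac{y_{x_{a+1}}-y_{x_a}}{h_a}-\frac{y_{x_a}-y_{x_{a-1}}}{h_{a-1}},\qquad 2\le a\le m-1.$$
Put $\mathcal R(h)=\{(h-t)/t:\ t=1,\dots,h-1\}$. Call $\lambda=(\lambda_2,\dots,\lambda_{m-1})$ *admissible* if it is positive on a nonempty interval of indices, vanishes elsewhere, and satisfies $\lambda_{a+1}/\lambda_a\in\mathcal R(h_a)$ within that interval.

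**Proposition 8 (Saving one corner).** *Let $m\ge3$. Some profile with at most $m-3$ corners matches the measurements exactly if and only if $\sum_a(-1)^a\lambda_ad_a=0$ for some admissible $\lambda$.*

The proof is in Appendix E. The support of $\lambda$ cannot cross a twin, and a gap of length 2 offers only one ratio. Longer gaps offer a choice, which can encode the NP-complete Partition problem [13]: given positive integers $\omega_1,\dots,\omega_\kappa$, decide whether $\sum_s\pm\omega_s=0$ for some choice of signs.

**Theorem 9 (2D hardness).** *Fix a rational $\varepsilon\ge0$. Suppose $\mathcal M$ has $4\kappa$ gaps of a common length $h\ge3$, with no twin between them, and none of them the first or last gap. From $\mathcal M$ and a Partition instance with $\kappa$ numbers, one can compute in polynomial time integer measurements for which the optimum of* (L0$^\varepsilon$) *is at most $m-3$ exactly when the instance is solvable.*

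It is thus hard to decide whether even one corner can be saved. Ma et al. also suggest assigning larger noise levels to older samples. That change makes even full sampling hard.

**Corollary 10 (Two noise levels).** *If each sample carries one of two positive noise levels, given in the input, then the problem is NP-hard even for $\mathcal M=\{1,\dots,n\}$.*

Both results are proved in Appendix F.

### C. Hardness of 3D Reconstruction

In an image, the columns can act as isolated samples for a row. Appendix G uses this to prove the following.

**Proposition 11 (3D hardness).** *The noiseless 3D problem is NP-hard for grid sample sets, already on $5\times n$ images.*

## VI. Algorithms

By Proposition 3, it suffices to store $k_j$ and one sorted list of intervals $\mathcal S_j=\mathcal S_j^{k_j}$ for each $j$. Indeed, $\mathcal S_j^k$ is empty for $k<k_j$ and equals $\mathcal B_j$ for $k>k_j$.

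**Algorithm 1: Sparsest consistent 2D profile.**

1. Set $k_1=0$ and $\mathcal S_1=\mathcal B_1$.
2. For $j=2,\dots,n$, put $k=k_{j-1}$ and compute $\mathcal T=\bigcup_{i<j}\mathcal P_{ij}[\mathcal S_i^{k-1}]$, merging intervals that meet. If $\mathcal T\neq\emptyset$, set $(k_j,\mathcal S_j)=(k,\mathcal T)$. Otherwise set $(k_j,\mathcal S_j)=(k+1,\mathcal B_j)$.
3. Set $(j,k)=(n,k_n)$, and let $v$ be an endpoint of $\mathcal S_n$.
4. While $j>1$, find $i<j$ and $u\in\mathcal S_i^{k-1}$ with $(u,v)\in\mathcal P_{ij}$. Output the segment from $(i,u)$ to $(j,v)$, and replace $(j,k,v)$ by $(i,k-1,u)$.

**Theorem 12 (Exact reconstruction).** *Algorithm 1 solves* (L0$^\varepsilon$)*. On rational input, all its numbers have polynomial bit length. Its number of arithmetic operations and comparisons is:*

*(i) $O(mn^5\log n)$ if $\mathcal M$ consists of twins;*

*(ii) $O(\beta m^2n^5\log n)$ for every $\mathcal M$;*

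*(iii) $O((m+R/\varepsilon)n^5\log n)$ for every $\mathcal M$, if $\varepsilon>0$.*

The proof is in Appendix H. Part (iii) is exact: the algorithm never enlarges $\varepsilon$.

**Corollary 13 (Dichotomy for periodic patterns).** *Fix a nonempty periodic subset of $\mathbb Z$, and let the sample sets be its finite stretches. If the pattern contains a twin, or all its gaps have length 2, then* (L0$^\varepsilon$) *is solvable in strongly polynomial time. Otherwise it is NP-hard for every fixed rational $\varepsilon\ge0$.*

*Proof.* In the first two cases $\beta$ is bounded by a constant, and Theorem 12(ii) applies. Otherwise there is no twin and some gap length $h\ge3$ recurs in every period. Theorem 9 then applies with $n=O(\kappa)$. ∎

The dependence on $\beta$ is of the right kind. Under the Exponential Time Hypothesis, Partition cannot be solved in $2^{o(\kappa)}$ times polynomial time, by the sparsification lemma [14] and the standard reduction from 3-SAT. When every third entry is sampled, Theorem 9 needs only $\beta=2^{4\kappa+2}$. Under that hypothesis, $\beta$ therefore cannot be replaced by $\beta^{o(1)}$.

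**Corollary 14 (Random samples and best fit).**

*(i) Sample each entry independently with a fixed probability $\rho>0$. With probability at least $1-1/n$, Algorithm 1 uses $n^{O(1/\rho^2)}$ operations for all $y$ and $\varepsilon$.*

*(ii) Given $y\in\mathbb Q^n$ and $k\ge0$, a minimizer of $\|z-y\|_\infty$ subject to $\|Dz\|_0\le k$ can be found in polynomial time.*

*Proof.* (i) A window of $2s$ entries has no twin with probability at most $(1-\rho^2)^s$. By a union bound, with probability at least $1-1/n$ the longest such window has length $L=O(\rho^{-2}\log n)$. Now use $\beta\le2^L$.

(ii) The optimal error is the value of the linear program for an optimal corner set, so it is a rational of polynomial bit length. Bisection with Theorem 12(i), followed by continued-fraction rounding, finds it exactly. One more run of Algorithm 1 gives a minimizer. ∎

## VII. Conclusion and Future Work

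The hardness asserted in [1] holds for general sample sets. For the twin samples studied there, the 2D problem can be solved exactly in strongly polynomial time.

These are worst-case results. We have not implemented the algorithm, and we do not expect its exponent to be optimal. The reductions use very large measurements. For fixed $\varepsilon>0$, Theorem 12(iii) shows that superpolynomial values are necessary unless P = NP. We leave open the noiseless problem with polynomially bounded integer measurements, and the 3D problem on a single square patch.

## Appendix A. Some Useful Lemmas

**Lemma 15 (Small minors).**

*(i) If a matrix has at most $n$ columns and its rows are standard unit vectors or second-difference stencils, then its minors are integers of absolute value at most $3^n$.*

*(ii) Let $\mathcal Z\subseteq\mathcal B_1\times\dots\times\mathcal B_j$ be a nonempty polyhedron obtained by setting some second differences to zero. Every linear function bounded below on $\mathcal Z$ has a minimizer whose entries have the form $\delta^{-1}\sum_{p\in\mathcal M}\alpha_p(y_p\pm\varepsilon)$, with integers $|\alpha_p|\le3^n$ and $1\le\delta\le3^n$.*

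*Proof.* The rows have Euclidean norm at most $\sqrt6$, so (i) follows from Hadamard's inequality. For (ii), the minimum is attained on a minimal face. This face is the solution set of linearly independent tight constraints, with right-hand sides $0$ or $y_p\pm\varepsilon$. Choose a nonsingular square set of columns, set the other coordinates to zero, and apply Cramer's rule and (i). ∎

For an integer $H\ge2$, let $\mathcal F_H$ be the set of numbers
$$\delta^{-1}\Big(\alpha_0\varepsilon+\sum_{p\in\mathcal M}\alpha_py_p\Big)$$
with integers $|\alpha_0|,|\alpha_p|\le H$ and $1\le\delta\le H$. The next lemma is the variant of Goemans' lemma [12].

**Lemma 16 (Few scales).** *If $w_1,\dots,w_t\in\mathcal F_H$ are positive and $w_{s+1}\ge4w_s$ for all $s$, then $t=O(m\log(mH))$.*

*Proof.* Let $\delta_s$ be the denominator in a representation of $w_s$, and put $\nu_s=\lceil H/\delta_s\rceil\delta_sw_s$. Then $Hw_s\le\nu_s\le2Hw_s$, so $\nu_{s+1}\ge2\nu_s$. The $2^t$ subset sums of the $\nu_s$ are therefore distinct. Each is an integer combination of $\varepsilon$ and the $y_p$, with coefficients of absolute value at most $tH^2$. Hence $2^t\le(2tH^2+1)^{m+1}$, which gives the claim. ∎

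## Appendix B. Proof of Theorem 5

If $\varepsilon=0$, two samples determine the line, and $\mathcal P_{ij}$ has at most one point. So let $\varepsilon>0$. Since the piece is braced, $\mathcal P_{ij}$ is compact. Let $\mathcal U$ be its projection on the first coordinate. We may assume that $\mathcal U$ has positive length, since otherwise every image is empty or an interval.

**Step 1: the sections.** For a sample $p\in(i,j]$, put $\sigma_p=(j-p)/(p-i)\ge0$. The line with value $u$ at $i$ and value $\zeta$ at $p$ takes at $j$ the value
$$f_p(u,\zeta)=(1+\sigma_p)\zeta-\sigma_pu.\tag{2}$$
The section of $\mathcal P_{ij}$ over $u\in\mathcal U$ is therefore $[\ell(u),r(u)]$, where
$$\ell(u)=\max_qf_q(u,y_q-\varepsilon),\qquad r(u)=\min_pf_p(u,y_p+\varepsilon),\tag{3}$$
and $p,q$ range over $\mathcal M\cap(i,j]$. Both functions are nonincreasing. The width $w=r-\ell$ is concave and piecewise linear.

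Consider a subinterval on which $p$ attains the minimum and $q$ the maximum in (3). There $r'=-\sigma_p$ and $w'=\sigma_q-\sigma_p$. If $p=q$, then $w$ is constant and equals $2(1+\sigma_p)\varepsilon\ge2\varepsilon$. If $p\ne q$, then
$$|w'|=\frac{(j-i)\,|p-q|}{(p-i)(q-i)}\ge\frac1{p-i}\ge\frac{|r'|}{n}.\tag{4}$$
By concavity, $\mathcal U$ is a union of at most three intervals: an increasing part, a flat part and a decreasing part. On the flat part $w\ge2\varepsilon$. On the other two, (4) holds almost everywhere.

**Step 2: disjoint sections.** Let $u_1<\dots<u_t$ be points of $\mathcal U$ with pairwise disjoint sections.

Two feasible lines differ by at most $2\varepsilon$ at two distinct integers. Their slopes differ by at most $4\varepsilon$, and their values at $j$ by at most $4n\varepsilon$. Hence at most $2n$ of the $u_s$ lie in the flat part.

Suppose $u_s$ and $u_{s+1}$ lie in the same monotone part. Since $\ell$ is nonincreasing, disjointness forces $r(u_{s+1})<\ell(u_s)$. Integrating (4) gives
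$$w(u_s)<r(u_s)-r(u_{s+1})\le n\,|w(u_{s+1})-w(u_s)|.$$
On the increasing part this yields $w(u_{s+1})>(1+1/n)w(u_s)$. On the decreasing part it yields $w(u_{s+1})<(1-1/n)w(u_s)$, and so $w(u_s)>(1+1/n)w(u_{s+1})$.

Read in the appropriate direction, the widths in either part thus grow by a factor of at least 4 every $2n$ steps. Only the first can be zero.

**Step 3: choice of the points.** Fix a division of $[1,i]$ into at most $k$ pieces, and append $[i,j]$. The $j$-prefixes with this division form a polyhedron as in Lemma 15(ii). If it is nonempty, its projection on the coordinate $z_i$ is a compact subinterval of $\mathcal U$, whose left endpoint lies in $\mathcal F_{n3^n}$. These finitely many intervals have union $\mathcal S_i^k\cap\mathcal U$.

By convexity, the image of each of them under $\mathcal P_{ij}$ is an interval. Each component of $\mathcal P_{ij}[\mathcal S_i^k]$ contains one such image, and hence the section over the corresponding left endpoint. Choose one such endpoint for each component. This gives points $u_1<\dots<u_t$ in $\mathcal F_{n3^n}$ with disjoint sections, where $t$ is the number of components.

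By (2) and (3), all the widths $w(u_s)$ lie in $\mathcal F_H$ for some $H=2^{O(n)}$. By Step 2 and Lemma 16, each monotone part contains $O(n\cdot m\log(mH))=O(mn^2)$ of the points. The flat part contains at most $2n$. ∎

## Appendix C. Proof of Proposition 6

Subtract a constant so that $|y_p|\le R$, and put $G=2n(R+\varepsilon)$. A feasible line on a braced piece has slope at most $2(R+\varepsilon)$ in absolute value, so its end values are bounded by $G$.

Let $\mathcal T=\mathcal P_{ij}[\mathcal S_i^k]$, and assume $\mathcal T\ne\mathbb R$. Take $v\in\mathcal T$ and a prefix that realizes it, with at most $k+1$ pieces, the last being $[i,j]$. Let its maximal final string of levers have $s$ members and start at $i^*$. The entry $i^*$ is unsampled, so $i^*>1$, and some piece other than a lever ends there.

If that piece were free, $z_{i^*}$ could be changed arbitrarily. For a lever, the map (2) is invertible in $u$, so we would get $\mathcal T=\mathbb R$. The piece is therefore braced, and $|z_{i^*}|\le G$.

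Keep the prefix fixed up to $i^*$. Let the value $\zeta_t$ at the sample of the $t$-th lever vary over its allowed interval, and write $\tau_t$ for that lever's coefficient $\sigma_p$. By (2), the end value is $\alpha_0z_{i^*}+\sum_{t=1}^s\alpha_t\zeta_t$, where
$$|\alpha_t|=(1+\tau_t)\prod_{t'>t}\tau_{t'}\quad(t\ge1),\qquad |\alpha_0|\le|\alpha_1|.$$
Each $1+\tau_t$ is at most the length of its lever, and the product of these lengths is at most $2^n$. Also $|\alpha_s|\ge1$. Thus $C=\sum_{t\ge1}|\alpha_t|$ lies in $[1,n2^n]$.

The end values fill an interval of $\mathcal T$ that contains $v$, has length $2\varepsilon C$, and lies in $[-2CG,2CG]$. For the measure $dv/(G+|v|)$, every component of $\mathcal T$ therefore has mass at least $2\varepsilon/(3G)$. All of $\mathcal T$ lies in $[-2n2^nG,\,2n2^nG]$, which has mass $2\ln(1+2n2^n)=O(n)$. Hence $\operatorname{comp}(\mathcal T)=O(nG/\varepsilon)$. ∎

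## Appendix D. Proof of Corollary 7

Let $Q=O(mn^2)$, with $Q\ge1$, be the bound of Theorem 5. Braced and free pieces contribute at most $nQ$ components to (1). Both neighbors of a lever's sample are unsampled, so there are no levers when $\mathcal M$ consists of twins. This proves (i). Adding the bound of Proposition 6 for each lever proves (iii).

For (ii), note that no lever ends at a sample. Let $N_a$ be the maximum of $\operatorname{comp}(\mathcal S_j^k)$ over all $k$ and all $x_a<j<x_{a+1}$, or 0 if there is no such $j$. A lever ending at such a $j$ starts strictly between $x_{a-1}$ and $x_a$. Therefore
$$N_1\le nQ,\qquad N_a\le nQ+(h_{a-1}-1)N_{a-1}.$$
Unrolling gives $N_a\le nQ\sum_{b=1}^a\prod_{c=b}^{a-1}(h_c-1)\le nQm\beta$. ∎

## Appendix E. Proof of Proposition 8

For $2\le a\le m-1$, let $\phi_a$ equal 1 at $x_a$, vanish at the other samples, and be affine on every gap. Summation by parts shows that $\sum_p\phi_a(p)(Dz)_p$ is the change of slope at $x_a$ of the linear interpolant of $z$ on $\mathcal M$.

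Every vector $g$ equals $Dz$ for some $z$, and we can add an affine function to $z$ to match the first two measurements. The vectors $Dz$ of the exact interpolants are therefore precisely the solutions of $\Phi g=d$, where $\Phi_{ap}=\phi_a(p)$.

The column of $\Phi$ at $p=x_a$ is the $a$-th unit vector. The column at $p=x_a+t$, with $0<t<h_a$, has entries $(h_a-t)/h_a$ and $t/h_a$ in rows $a$ and $a+1$, with rows $1$ and $m$ omitted. When both rows are present, this column is orthogonal to $((-1)^c\lambda_c)_c$ exactly when
$$t\,\lambda_{a+1}=(h_a-t)\,\lambda_a.\tag{5}$$

Suppose $\Phi g=d$ and $\|g\|_0\le m-3$. Divide the $m-2$ rows into blocks by joining $a$ to $a+1$ whenever a corner lies strictly between $x_a$ and $x_{a+1}$. The column of each corner is supported in a single block. Some block, say with $b$ rows, thus has at most $b-1$ corners. It has a corner in each of its $b-1$ inner gaps, so it has exactly these. Solving (5) along the block gives an admissible $\lambda$ whose signed version is orthogonal to all corner columns, and hence to $d$.

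Conversely, suppose such a $\lambda$ is supported on $b$ rows. Its ratios select $b-1$ linearly independent columns through (5). These span the vectors on those rows that are orthogonal to the signed $\lambda$, including the restriction of $d$. Unit columns handle the other $m-2-b$ rows. At most $m-3$ columns are used. ∎

## Appendix F. Proofs of Theorem 9 and Corollary 10

**Step 1: a linear system.** Call the $4\kappa$ given gaps *chosen*. Let $x_a$ be the left end of the first and $x_b$ the right end of the last. Impose
$$\lambda_c=0\quad(c\notin[a,b]),\qquad \lambda_{c+1}=(h_c-1)\lambda_c\quad(a\le c<b,\ \text{gap }c\text{ not chosen}).\tag{6}$$
Let $\pi_c$ be the product of $h_{c'}-1$ over the unchosen gaps between $x_a$ and $x_c$. It is positive because none of them is a twin. Under (6), the quotient $\lambda_c/\pi_c$ depends only on the number $s\in\{0,\dots,4\kappa\}$ of chosen gaps before $x_c$. Call it $\theta_s$.

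With $\gamma=h-1\ge2$, impose also
$$\theta_{2s}=\theta_0\quad(1\le s\le2\kappa),\qquad \theta_{4s-3}+\theta_{4s-1}=(\gamma+\gamma^{-1})\theta_0\quad(1\le s\le\kappa),\tag{7}$$
$$\sum_{s=1}^\kappa\omega_s(\theta_{4s-3}-\theta_{4s-1})=0.\tag{8}$$

We claim that (6)–(8) has an admissible solution exactly when the Partition instance is solvable.

Let $\lambda$ be an admissible solution. If $\theta_0=0$, then (7) and nonnegativity give $\lambda=0$, which is not admissible. So we may scale to $\theta_0=1$. Then $\lambda_a,\lambda_b>0$, and the support is all of $[a,b]$. Each $\theta_s$ with odd $s$ therefore lies in $\mathcal R(h)$.

The elements of $\mathcal R(h)$ other than $\gamma$ are at most $(h-2)/2$, so any two of them sum to less than $\gamma$. Hence (7) forces $\{\theta_{4s-3},\theta_{4s-1}\}=\{\gamma,\gamma^{-1}\}$. Dividing (8) by $\gamma-\gamma^{-1}$ gives $\sum_s\pm\omega_s=0$.

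Conversely, a solution of Partition defines such a $\theta$. The resulting $\lambda$ is admissible, because $\gamma^{\pm1}\in\mathcal R(h)$ and $h_c-1\in\mathcal R(h_c)$.

**Step 2: a single equation.** Consider an admissible vector with ratios $(h_c-t_c)/t_c$. Scale its first nonzero entry to $\prod_ct_c$. It then has integer entries of size at most $\prod_ch_c\le2^n$. Use this scaling from now on.

Clear denominators in (6)–(8) to obtain $O(m)$ integer row vectors $E_1,E_2,\dots$. Their entries are bounded in absolute value by an integer $W$ of polynomial bit length. Put $X=mW2^n+1$ and $e=\sum_sX^sE_s$. Each $E_s\lambda$ is an integer of absolute value less than $X$. Hence $e\lambda=0$ exactly when all the $E_s\lambda$ vanish.

**Step 3: the measurements.** Let $K$ be the least integer exceeding $4\varepsilon m2^n$. Set $y_{x_1}=y_{x_2}=0$, and prescribe the changes of slope $d_c=(-1)^cKe_c$. This defines integer measurements of polynomial bit length.

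If the Partition instance is solvable, Proposition 8 gives an exact interpolant with at most $m-3$ corners.

Conversely, let $z$ be feasible with at most $m-3$ corners. Apply Proposition 8 to the values of $z$ on $\mathcal M$. Their changes of slope differ from the $d_c$ by at most $4\varepsilon$. We obtain an admissible $\lambda$ with $K|e\lambda|\le4\varepsilon m2^n<K$. The integer $e\lambda$ must be zero, so the instance is solvable. This proves Theorem 9. ∎

For Corollary 10, take these instances with $\varepsilon=1$ and every third entry sampled. Give each remaining entry the measurement 0 and the noise level $n3^n(1+\max|y_p|)$. By Lemma 15(ii), applied to the zero function, every previously feasible corner set still admits a feasible profile. The optimum is unchanged. ∎

## Appendix G. Proof of Proposition 11

Theorem 9 gives hard noiseless 2D instances with $\mathcal M=\{1,2,5,8,\dots,n-1,n\}$. Let $f^\star$ be the optimum of such an instance. Put $\Gamma=n3^n(1+\max|y_p|)+1$. To each $p\notin\mathcal M$ assign three numbers $\xi_{p1},\xi_{p2},\xi_{p3}$ from $\Gamma,\Gamma^2,\dots,\Gamma^{3n}$, using no power twice.

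Build a $5\times n$ image whose $p$-th column is
$$(y_p,\ y_p,\ z_p,\ y_p,\ y_p)\quad\text{if }p\in\mathcal M,$$
$$(2\xi_{p2}-\xi_{p1},\ \xi_{p2},\ z_p,\ \xi_{p2},\ 2\xi_{p2}-\xi_{p3})\quad\text{if }p\notin\mathcal M.$$
Fix $z_p=y_p$ for $p\in\{1,2,n-1,n\}$, and leave the other $z_p$ unknown. The known pixels form a grid sample set.

Let $\mathcal H$ be the set of $p\notin\mathcal M$ with $z_p\in\{\xi_{p1},\xi_{p2},\xi_{p3}\}$. Up to a known additive constant, the 3D objective is
$$F(z)=\|Dz\|_0+3\,|\{p\in\mathcal M:z_p\ne y_p\}|-|\mathcal H|.$$
Clearly $\min F\le f^\star$. We prove the reverse inequality.

Changing one entry creates at most three corners, so some minimizer $z$ of $F$ matches $y$ on $\mathcal M$. Let $\mathcal C$ be its corner set. Let $\mathcal V$ be the affine space of exact interpolants with all corners in $\mathcal C$.

Suppose $\dim\mathcal V<|\mathcal H|$. Then the unit rows indexed by $\mathcal H$, together with a basis of the rows defining $\mathcal V$, are linearly dependent. A minimal dependence involves a row from $\mathcal H$, and its coefficients can be taken to be minors. Applying it to $z$ and using Lemma 15(i) gives
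$$\sum_{p\in\mathcal H}\alpha_pz_p+\sum_{p\in\mathcal M}\alpha_py_p=0,$$
with integers $|\alpha_p|\le3^n$ that do not all vanish on $\mathcal H$. The highest power of $\Gamma$ that occurs exceeds all the other terms combined, a contradiction. Hence $\dim\mathcal V\ge|\mathcal H|$.

An affine function that vanishes at two samples is zero, so $z\mapsto(Dz)_{\mathcal C}$ is injective on $\mathcal V$. Its image projects onto some set of $\dim\mathcal V$ coordinates, and so contains a point at which these coordinates vanish. Therefore $f^\star\le|\mathcal C|-|\mathcal H|=F(z)$. ∎

## Appendix H. Proof of Theorem 12

Correctness follows from Proposition 3. In particular, (1) guarantees that line 4 always finds a pair $(i,u)$, and the output has at most $k_n$ pieces.

Each $\mathcal P_{ij}$ is an intersection of at most $2m$ half-planes and can be built in $O(m\log n)$ operations. Images under a free piece are immediate. For the other pieces, intersect each input interval with the projection $\mathcal U$, which is $\mathbb R$ for a lever. The image of the resulting interval $[u,u']$ is $[\ell(u'),r(u)]$, and binary search finds it in $O(\log n)$ operations.

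Since $\ell$ and $r$ are monotone, the images of a sorted list come out in reverse sorted order. Merging the lists for all $i<j$ costs $O(\log n)$ per interval. Line 2 thus takes $O(n^2(N+m)\log n)$ operations in total. Line 4 runs at most $n$ times and scans at most $n$ lists each time, so it obeys the same bound. Corollary 7 now gives (i)–(iii).

It remains to bound the bit lengths. In line 4, choose $u$ to be an endpoint of the set of valid choices, or 0 if that set is $\mathbb R$. Every depth computed then arises from $0$, from some $y_p\pm\varepsilon$, or from the intersection of two constraint lines of some $\mathcal P_{ij}$. It does so through at most $2n$ applications of a map $u\mapsto f_p(u,y_p\pm\varepsilon)$ or its inverse. Relative to a common denominator of the input, each application adds $O(\log n)$ bits. All bit lengths are therefore polynomial. ∎
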